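# CONVERGENT ELO: A SHORT PROOF BY WEIGHTED DISTANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A rating computed from pairwise comparisons can serve as an estimate only if it has a limit. Convergent Elo (CElo) obtains one by shrinking each participant's gain as that participant plays. Its authors prove that the whole rating vector converges almost surely, even when the Bradley–Terry model is misspecified, through separate stochastic-approximation analyses of the rating differences and the common offset. We give a shorter proof of the full theorem. It has two elementary lemmas and one inequality, which controls a weighted distance from the uncentred ratings to the target. The only limit theorems needed are the strong law for Bernoulli trials and the convergence of $L^2$-bounded martingales, each used once.

## 1 INTRODUCTION

### 1.1 Motivation and Paper Outline

Elo moves the ratings of two opponents in proportion to the gap between their observed and predicted scores. CElo (Anonymous, 2026) lets each opponent's gain decay as a power of their own match count. The main theorem of that paper says that the ratings converge almost surely to a minimiser of the population Bradley–Terry loss.

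The difficulty is that the minimisers form a line. The loss cannot detect motion along this line, and unequal gains do produce such motion. The original proof takes the loss as its Lyapunov function, so it needs a second analysis for the direction that the loss misses.

We instead follow the distance to one minimiser, which sees every direction. In a suitably weighted norm, the local gains act on this distance like the single deterministic gain $n^{-\alpha}$, up to a summable error. Section 2 fixes the model, Section 3 states the theorem and explains the argument, and Appendix A gives the complete proof.

### 1.2 Related Work

**The original analysis.** The only earlier proof of the theorem that we know is that of Anonymous (2026). Our weights are theirs, and so is the statement of our Lemma 2 (their Lemma 7), which we prove afresh. Their Section 3.4 also observes the cancellation that makes the weighted sum of the ratings converge. They use the weights only for that sum, after proving centred convergence by other means. Here the weights define the norm for the entire argument.

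**Distance-based stochastic approximation.** Martingale analysis of the squared distance to a root is classical (Gladyshev, 1965; Robbins & Siegmund, 1971). Taking a concave transform of a Lyapunov function is also a known device; see, for example, Laruelle & Pagès (2012). Our last step, from one cluster point to a limit, is the usual Fejér–Opial argument (Opial, 1967). Combettes & Pesquet (2015, Proposition 2.3) give a general stochastic version, and their Theorem 3.2 uses a norm weighted according to activation probabilities. Their proposition applies the Robbins–Siegmund lemma on a countable dense set of solutions. We need neither that lemma nor a density argument.

**Local clocks.** Gains equal to the reciprocal of a local update count appear in gossip algorithms, where they are analysed by comparison with a deterministic gain (Lee & Nedić, 2013; Koshal et al., 2016). Lemma 2 is a comparison of this kind. Yu et al. (2026) prove point convergence for asynchronous stochastic approximation by shadowing. Their assumptions force a compact equilibrium set and therefore exclude CElo.

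### 1.3 Contributions

**One inequality for the full vector.** A single pathwise inequality gives both stability and attraction to the minimisers. No separate theorem on centred convergence is required.

**Elementary inputs.** The clocks are controlled by the strong law and the variance of a binomial variable. The drift is controlled by monotonicity of the logistic function.

## 2 MODEL AND ASSUMPTIONS

Participants $1,\dots,N$, with $N\ge2$, are the vertices of a graph with edge set $E$. Each edge has an orientation $e=(i,j)$, and $m_e\in\mathbb R^N$ is the vector for which $m_e^\top r=r_i-r_j$. Match $n$ takes place on an edge $E_n$ and produces a score $Y_n\in[0,1]$. Let $\nu_i(n)$ be the number of the first $n$ matches involving $i$, and let $F(t)=1/(1+e^{-t})$. CElo is the recursion

$$R_{n+1}=R_n+\Lambda_nU_{n+1},\qquad U_{n+1}:=\big(Y_{n+1}-F(m_{E_{n+1}}^\top R_n)\big)\,m_{E_{n+1}},\tag{1}$$

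where $\Lambda_n$ is diagonal with entries

$$\lambda_{n,i}:=\frac{c_i}{(a_i+\nu_i(n))^\alpha},\qquad a_i,c_i>0,\qquad \tfrac12<\alpha\le1.$$

**Model assumptions.** The graph is connected. Equivalently, $m_e^\top x=0$ for every $e$ only when $x$ is a multiple of the all-ones vector $\mathbf 1$. The initial state $R_0$ is any random vector in $\mathbb R^N$. With $\mathcal F_n:=\sigma(R_0,E_1,Y_1,\dots,E_n,Y_n)$, there are constants $q_e>0$ and $p_e\in(0,1)$ such that, almost surely,

$$\mathbb P(E_{n+1}=e\mid\mathcal F_n)=q_e,\qquad \mathbb E[Y_{n+1}\mid\mathcal F_n,E_{n+1}]=p_{E_{n+1}}.\tag{2}$$

In particular, the edges $E_n$ are i.i.d. The scores may be dependent, and the means $p_e$ need not fit a Bradley–Terry model.

**Population loss.** The expected cross-entropy of a rating vector $r$ is

$$\mathcal L_q(r):=\sum_{e\in E}q_e\,\ell_e(m_e^\top r),\qquad \ell_e(t):=\log(1+e^t)-p_et.$$

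It is unchanged when a multiple of $\mathbf 1$ is added to $r$. Since $\ell_e'=F-p_e$,

$$\nabla\mathcal L_q(r)=\sum_{e\in E}q_e\big(F(m_e^\top r)-p_e\big)m_e.\tag{3}$$

Equations (1)–(3) give the three properties of the innovation that we use:

$$\|U_{n+1}\|\le\sqrt2,\qquad \mathbf 1^\top U_{n+1}=0,\qquad \mathbb E[U_{n+1}\mid\mathcal F_n]=-\nabla\mathcal L_q(R_n).\tag{4}$$

## 3 CONVERGENCE THEORY

### 3.1 Almost-sure convergence of CElo

**Theorem 1** (Anonymous, 2026, Theorem 1)**.** *In the setting of Section 2, $\mathcal L_q$ has a unique minimiser $z_q^*$ on $\mathcal H:=\mathbf 1^\perp$, and there is a finite random variable $C_\infty$ such that*

$$R_n\longrightarrow z_q^*+C_\infty\mathbf 1\qquad\textit{almost surely}.$$

**Proof idea.** Participant $i$ appears in a given match with probability $\pi_i:=\sum_{e\ni i}q_e>0$. Put

$$w_i:=\pi_i^\alpha/c_i,\qquad W:=\operatorname{diag}(w_1,\dots,w_N),\qquad \|x\|_W^2:=x^\top Wx.\tag{5}$$

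The error $X_n:=R_n-z_q^*$ then satisfies

$$W(X_{n+1}-X_n)=n^{-\alpha}U_{n+1}+\text{(an absolutely summable term)}.$$

Pairing this equation with $\mathbf 1$ shows that $\mathbf 1^\top WX_n$ converges. Pairing it with $X_n$ shows that $\|X_n\|_W$ converges and that $X_n$ has a cluster point $C\mathbf 1$. These two convergent quantities determine the distance from $X_n$ to $C\mathbf 1$, so the cluster point is the limit. In the second pairing we work with $\log(1+\|X_n\|_W^2)$, which keeps the noise bounded before anything is known about the size of $X_n$.

### 3.2 Comparison with the original proof

The original proof passes through two auxiliary theorems, seven lemmas and two corollaries. The table shows what replaces them.

| Task | Anonymous (2026) | This proof |
|---|---|---|
| Geometry of the loss | Hessian bounds, strict convexity, a path estimate for coercivity | $F$ is increasing, and edge differences define a norm on $\mathcal H$ |
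| Local clocks | Strong law, step-size lemma, Hoeffding, Borel–Cantelli, mean value theorem | Strong law and binomial variance |
| Stability and attraction | Descent lemma, Robbins–Siegmund, two compact-set arguments | Inequality (9) and one subsequence |
| Common offset | Drift–noise decomposition, localised martingale theorem, cancellation and lifting lemmas | Multiply (7) by $\mathbf 1^\top$, then expand a square |

Part of the original machinery has a wider purpose: its Theorem 2 gives convergence modulo a symmetry for general diagonal gains. We neither use nor reprove that result.

## 4 CONCLUSION

Once distance is measured with the participation weights, the convergence of CElo reduces to that of a monotone real sequence. The argument also assumes slightly less than the original. It places no moment condition on $R_0$. It applies unchanged to any continuous, strictly increasing distribution function $F$, Lipschitz or not, provided $\ell_e$ is taken to be an antiderivative of $F-p_e$.

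## REFERENCES

Anonymous. Convergent Elo: Online pairwise evaluation as estimation. Submission to ICLR 2027, 2026.

Patrick L. Combettes and Jean-Christophe Pesquet. Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping. *SIAM Journal on Optimization*, 25(2), 2015. arXiv:1404.7536.

E. G. Gladyshev. On stochastic approximation. *Theory of Probability and its Applications*, 10(2):275–278, 1965.

Jayash Koshal, Angelia Nedić, and Uday V. Shanbhag. Distributed algorithms for aggregative games on graphs, 2016. arXiv:1605.00267.

Sophie Laruelle and Gilles Pagès. Stochastic approximation with averaging innovation applied to finance. *Monte Carlo Methods and Applications*, 18(1), 2012. arXiv:1007.3578.

Soomin Lee and Angelia Nedić. Asynchronous gossip-based random projection algorithms over networks, 2013. arXiv:1304.1757.

Zdzisław Opial. Weak convergence of the sequence of successive approximations for nonexpansive mappings. *Bulletin of the American Mathematical Society*, 73:591–597, 1967.

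Herbert Robbins and David Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, pp. 233–257. Academic Press, 1971.

David Williams. *Probability with Martingales*. Cambridge University Press, 1991.

Huizhen Yu, Yi Wan, and Richard S. Sutton. Asynchronous stochastic approximation with applications to average-reward reinforcement learning. *SIAM Journal on Control and Optimization*, 64(3):1456–1481, 2026. arXiv:2409.03915.

## A STATEMENTS AND PROOFS

We use two textbook facts (Williams, 1991). Averages of i.i.d. Bernoulli variables converge almost surely to their mean. A martingale with uniformly bounded second moments converges almost surely to a finite limit.

### A.1 The target and the clocks

**Lemma 1** (Restoring drift)**.** *The loss $\mathcal L_q$ has a unique minimiser $z=z_q^*$ on $\mathcal H$. The continuous function $D(x):=x^\top\nabla\mathcal L_q(z+x)$ is nonnegative on $\mathbb R^N$ and vanishes only at multiples of $\mathbf 1$.*

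*Proof.* The derivative $\ell_e'$ tends to $-p_e<0$ at $-\infty$ and to $1-p_e>0$ at $+\infty$. Hence $\ell_e$ is bounded below and tends to $+\infty$ at both ends. By connectivity, $\max_e|m_e^\top x|$ is a norm on $\mathcal H$. So $\mathcal L_q$ tends to infinity at infinity in $\mathcal H$, and attains its minimum there at some $z$.

By translation invariance, $z$ is a minimiser over all of $\mathbb R^N$, so $\nabla\mathcal L_q(z)=0$. Subtracting this zero gradient and using (3),

$$D(x)=\sum_{e\in E}q_e\,(m_e^\top x)\big[F(m_e^\top z+m_e^\top x)-F(m_e^\top z)\big].$$

As $F$ is strictly increasing, each term is nonnegative and vanishes only if $m_e^\top x=0$. Connectivity gives the claim about $D$. Any minimiser $z'$ on $\mathcal H$ also has zero gradient, so $D(z'-z)=0$ and $z'-z\in\mathcal H\cap\operatorname{span}\{\mathbf 1\}=\{0\}$. □

**Lemma 2** (A common clock)**.** *For each $i$, the weight in (5) satisfies $\sum_{n\ge1}|w_i\lambda_{n,i}-n^{-\alpha}|<\infty$ almost surely.*

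*Proof.* Write $s_n:=a_i+\nu_i(n)$. Since $|t^\alpha-1|\le|t-1|$ for $t>0$,

$$|w_i\lambda_{n,i}-n^{-\alpha}|=n^{-\alpha}\left|\Big(\frac{\pi_in}{s_n}\Big)^{\alpha}-1\right|\le\frac n{s_n}\cdot\frac{|s_n-\pi_in|}{n^{1+\alpha}}.\tag{6}$$

The count $\nu_i(n)$ is a sum of $n$ i.i.d. Bernoulli$(\pi_i)$ variables. By the strong law, the first factor on the right is almost surely bounded in $n$. Since $\operatorname{Var}\nu_i(n)\le n$, the second factor has expectation at most $(a_i+\sqrt n)/n^{1+\alpha}$, which is summable because $\alpha>1/2$. The sum of the second factors thus has finite expectation and is almost surely finite. □

### A.2 Convergence of the rating vector

*Proof of Theorem 1.* For $n\ge1$, set $X_n:=R_n-z_q^*$ and $\Delta_n:=X_{n+1}-X_n$. Let $\varepsilon_n:=(W\Lambda_n-n^{-\alpha}I)U_{n+1}$. By (1), (4) and Lemma 2,

$$W\Delta_n=n^{-\alpha}U_{n+1}+\varepsilon_n,\qquad \sum_n\|\varepsilon_n\|<\infty\quad\text{a.s.}\tag{7}$$

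Both $n^{-\alpha}U_{n+1}$ and $\varepsilon_n$ are square-summable, and $\mathbf 1^\top W\Delta_n=\mathbf 1^\top\varepsilon_n$ by (4). Hence, almost surely,

$$\sum_n\|\Delta_n\|_W^2<\infty\qquad\text{and}\qquad \mathbf 1^\top WX_n\ \text{converges}.\tag{8}$$

**The distance inequality.** Let $V_n:=1+\|X_n\|_W^2$ and $K:=(\min_iw_i)^{-1/2}$, so that $\|X_n\|\le K\|X_n\|_W\le KV_n$. By (4), the variable $X_n^\top U_{n+1}/V_n$ is bounded in absolute value by $\sqrt2K$ and has conditional mean $-D(X_n)/V_n$ given $\mathcal F_n$. Therefore

$$\zeta_{n+1}:=\frac{X_n^\top U_{n+1}+D(X_n)}{V_n}$$

is a martingale difference with $|\zeta_{n+1}|\le2\sqrt2K$. Using $\log t\le t-1$, then (7) and $V_n\ge1$,

$$\log V_{n+1}-\log V_n\le\frac{2X_n^\top W\Delta_n+\|\Delta_n\|_W^2}{V_n}\le-\frac{2D(X_n)}{n^\alpha V_n}+b_n,\tag{9}$$

where

$$b_n:=2n^{-\alpha}\zeta_{n+1}+2K\|\varepsilon_n\|+\|\Delta_n\|_W^2.$$

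The series $\sum_n b_n$ converges almost surely. Its first part is an $L^2$-bounded martingale because $\sum_n n^{-2\alpha}<\infty$, and its other two parts converge by (7) and (8). Fix a sample path on which this series converges and (8) holds. The rest of the proof is deterministic.

**The distance converges.** The sequence $\log V_n-\sum_{k=1}^{n-1}b_k$ is bounded below, since $V_n\ge1$. By (9), it decreases at step $n$ by at least $2D(X_n)/(n^\alpha V_n)\ge0$. It therefore converges, and these decrements are summable. It follows that $V_n$ has a finite limit, and so

$$\|X_n\|_W^2\ \text{converges}\qquad\text{and}\qquad\sum_n n^{-\alpha}D(X_n)<\infty.\tag{10}$$

**The ratings converge.** Since $\sum_n n^{-\alpha}=\infty$, (10) gives a subsequence along which $D(X_n)\to0$. It also shows that $(X_n)$ is bounded, so a further subsequence converges to a zero of $D$. By Lemma 1, that zero is $C\mathbf 1$ for some real $C$. Now

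$$\|X_n-C\mathbf 1\|_W^2=\|X_n\|_W^2-2C\,\mathbf 1^\top WX_n+C^2\|\mathbf 1\|_W^2$$

converges by (8) and (10). It tends to zero along a subsequence, so its limit is zero. Thus $R_n\to z_q^*+C\mathbf 1$. Finally, $C=\lim_n\mathbf 1^\top R_n/N$ is a measurable function of the sample path, and is the required $C_\infty$. □
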